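# On the number of function values needed to certify an ϵ–subgradient

Claude

*Autonomous unpublished manuscript*

A conditional ϵ–subgradient of a convex function on $\mathbb R^n$, taken with respect to a ball, can be computed from finitely many function values. If the gradient is Lipschitz with a known constant, $n+2$ values are enough. We study the cost of removing the ball. A list of function values *certifies* a vector if that vector is an ϵ–subgradient, at the given point, of every convex function which takes these values and has a bounded nonempty set of minimum points. We prove that, for every smooth strongly convex function with condition number $\kappa=o(n^2/\ln^2 n)$, every point and every $\epsilon>0$, the shortest certificate consists of $(1/2+o(1))n^2$ values as $n\to\infty$. The restriction on $\kappa$ is sharp up to the logarithmic factor: for a certain function with $\kappa=25n^2$, $9n+4$ values suffice.

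**Keywords:** ϵ–subgradient, conditional ϵ–subgradient, derivative-free optimization, certificate, lower bound.

## 1. Introduction

This paper concerns a limit on what can be deduced about a convex function $f:\mathbb R^n\to\mathbb R$ from its values. Recall that $v$ is a conditional ϵ–subgradient of $f$ at $x_0$ with respect to a set $\Omega$ if

$$f(x)\ge f(x_0)+\langle v,x-x_0\rangle-\epsilon\quad\text{for all } x\in\Omega .$$

For $\Omega=\mathbb R^n$ this defines an ϵ–subgradient, and we write $v\in\partial_\epsilon f(x_0)$. Baghdadi [3, Proposition 2.1] showed that, when $\Omega$ is a ball $B(x_0,r)$, a finite deterministic procedure of Shor [11, §1.3] produces such a vector exactly. He then used these vectors to minimize functions of the class

$$\mathcal C=\{f:\mathbb R^n\to\mathbb R \mid f \text{ is convex and its set of minimum points is bounded and nonempty}\}.$$

We ask how many values are needed if the ball is replaced by the whole space. The following notion makes the question independent of any particular algorithm.

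DEFINITION 1.1 *Let $f\in\mathcal C$, $x_0\in\mathbb R^n$ and $\epsilon>0$. A finite set $X\subset\mathbb R^n$ certifies the vector $v$ if $v\in\partial_\epsilon h(x_0)$ for every $h\in\mathcal C$ which coincides with $f$ on $X$. We denote by $N(f,x_0,\epsilon)$ the least cardinality of a set which certifies some vector.*

Suppose that a deterministic algorithm uses only function values and never returns a wrong answer on $\mathcal C$. If it stops on $f$, the points it has examined certify its output. It has therefore made at least $N(f,x_0,\epsilon)$ evaluations.

Let $\mathcal F(\mu,M)\subset\mathcal C$ be the class of $\mu$–strongly convex functions with $M$–Lipschitz gradient, where $0<\mu\le M$, and put $\kappa=M/\mu$. We shall show (Proposition 2.1 and Theorem 3.1) that, for $n\ge2$, **every** $f\in\mathcal F(\mu,M)$, every $x_0$ and every $\epsilon>0$,

$$\frac{n^2}{2}\left(1-36\Big(\frac{\sqrt\kappa\,\ln n}{n}\Big)^{1/3}\right)\le N(f,x_0,\epsilon)\le\frac{n^2+11n+4}{2}. \tag{1.1}$$

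For the same functions, $n+2$ values give a conditional ϵ–subgradient on any prescribed ball. Thus, when $\kappa=o(n^2/\ln^2n)$, passing to the whole space raises the number of values from at most $n+2$ to about $n^2/2$, however large $\epsilon$ is. Proposition 4.1 shows that this conclusion fails for some functions with $\kappa=25n^2$.

The closest earlier work deals with minorants built from function values. Larson, Leyffer, Palkar and Wild [8] obtain a finite, nonconvex minorant from $n+2$ values, and report that proving optimality in integer problems is difficult in practice. Song, Cao, Mehta and Khan [12] obtain affine minorants on a box from $2n+1$ values, and cheaper sampling is considered in [6]. Our Lemma 2.1 is an estimate of this known type. For two variables, subgradients are approximated from function values in [13] and constructed from directional derivatives in [7]. The cost of certification for an individual function is studied, for Lipschitz functions on bounded sets, in [2].

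Nearly quadratic lower bounds have recently been proved for other problems. Kerger [5] obtained $\Omega(n^2/\log n)$ for deterministic convex minimization on a ball from exact values. The randomized case is treated in [15], and membership oracles in [14]. These are worst-case bounds, based on specially constructed nonsmooth instances which the algorithm cannot identify. The bound (1.1) holds for each well-conditioned function, even when the points are chosen with full knowledge of it, and its leading constant is exact. We know of no earlier superlinear lower bound for $N(f,x_0,\epsilon)$.

The upper bound is proved in §2 and the lower bound in §3. Two examples are given in §4, and §5 discusses the scope of the results. Throughout, $\|\cdot\|$ is the Euclidean norm, $e_1,\dots,e_n$ is the standard basis, and $P_W$ is the orthogonal projector onto a subspace $W$.

## 2. An upper bound

We first show how to locate the component of a subgradient in a given subspace.

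LEMMA 2.1 *Let $f$ be convex with $M$–Lipschitz gradient, let $W$ be a subspace of dimension $k\ge1$, and let $z\in\mathbb R^n$, $\tau>0$. From the values of $f$ at $z$ and at $k+1$ further points one can compute $a\in W$ such that*

$$\|P_Wp-a\|\le\tau$$

*whenever $h:\mathbb R^n\to\mathbb R$ is convex, $h=f$ at these points, and $p\in\partial h(z)$.*

PROOF. Take an orthonormal basis $w_1,\dots,w_k$ of $W$. Put $t=\tau/(kM)$, $\beta_l=(f(z+tw_l)-f(z))/t$ and $a=\sum_l\beta_lw_l$. By the subgradient inequality, the numbers $\beta_l-\langle p,w_l\rangle$ are nonnegative, and their sum does not exceed the left-hand side of

$$\sum_l\beta_l+\frac{f(z-t\sum_lw_l)-f(z)}{t}\le\tau. \tag{2.1}$$

Inequality (2.1) follows from $f(z+y)\le f(z)+\langle\nabla f(z),y\rangle+M\|y\|^2/2$, since the linear terms cancel and the quadratic terms add up to $kMt$. ∎

With $W=\mathbb R^n$, $z=x_0$ and $\tau=\epsilon/r$, the lemma gives a conditional ϵ–subgradient on $B(x_0,r)$ from $n+2$ values. To obtain an ϵ–subgradient, we apply it along a decreasing chain of subspaces.

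PROPOSITION 2.1 *Let $f\in\mathcal F(\mu,M)$, $x_0\in\mathbb R^n$ and $\epsilon>0$. Given $\mu$ and $M$, a deterministic procedure finds a vector and a set certifying it with at most $(n^2+11n+4)/2$ evaluations of $f$.*

PROOF. We may take $x_0=0$. Let $h$ be any convex function which agrees with $f$ at all the points used below.

First evaluate $f$ at $0$ and at the points $\pm2\sqrt n\,e_l$, whose convex hull contains $B(0,2)$. Put

$$L=2\max_{l,\pm}\big(f(\pm2\sqrt n\,e_l)-f(0)\big)>0. \tag{2.2}$$

On $B(0,2)$ we have $h(x)\le h(0)+L/2$, and hence $h(x)\ge2h(0)-h(-x)\ge h(0)-L/2$. Therefore all subgradients of $h$ on $B(0,1)$ have norm at most $L$. With $\delta=\min\{1,\epsilon/(2L)\}$, this gives

$$\partial h(z)\subset\partial_\epsilon h(0)\quad\text{for } \|z\|\le\delta. \tag{2.3}$$

Let $\sigma=\mu\delta/2$, and let $0<\tau\le\min\{\sigma,L\}/2$ be a number to be fixed below. Apply Lemma 2.1 at $z_0=0$ with $W=\mathbb R^n$ to obtain $a_0$. Put $W_1=\mathbb R^n$. For $j=1,\dots,n$, choose a unit vector $u_j\in W_j$, and apply the lemma at $z_j=\delta u_j$ with $W=W_j$ to obtain $a_j$. Write

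$$a_j-P_{W_j}a_0=\sigma_jb_j,\qquad \sigma_j\ge 0,\quad b_j\in W_j,\quad \|b_j\|=1,$$

and put $W_{j+1}=W_j\cap b_j^\perp$. Strong convexity and the bound on subgradients give

$$\sigma\le\langle\nabla f(z_j)-\nabla f(0),u_j\rangle-2\tau\le\sigma_j\le3L .$$

The procedure returns

$$v=a_0+\sum_{j=1}^n\theta^jb_j,\qquad\theta=\min\{1/2,\ \sigma/8,\ \sigma/(16L)\}.$$

Choose $p_j\in\partial h(z_j)$. By (2.3), it suffices to show that $v\in\operatorname{conv}\{p_0,\dots,p_n\}$.

We use coordinates in the orthonormal basis $b_1,\dots,b_n$. Let $G$ be the matrix with columns $p_j-p_0$. Let $T$ be the upper triangular matrix which has diagonal entries $\sigma_j$ and agrees with $G$ above the diagonal. The off-diagonal entries of $T$ are at most $2L$ in absolute value, and the columns of $G-T$ have norm at most $2\tau$.

Put $c=(\theta,\dots,\theta^n)$ and $\lambda=T^{-1}c$. Descending induction on $j$ gives

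$$\theta^j/(6L)\le\lambda_j\le2\theta^j/\sigma,$$

because $|\sum_{l>j}T_{jl}\lambda_l|\le8L\theta^{j+1}/\sigma\le\theta^j/2$. In particular, $\sum_j\lambda_j\le1/2$.

The matrix $T$ lies in a compact set of invertible matrices which depends only on $n,\sigma,L$. Also $\|a_0-p_0\|\le\tau$. We can therefore fix $\tau$, in terms of $n,\sigma,L$ alone, so small that $G$ is invertible and $\lambda'=G^{-1}(c+a_0-p_0)$ has nonnegative entries with sum at most $1$. Then $v=p_0+G\lambda'$ is the required convex combination.

The number of evaluations is at most

$$(2n+1)+(n+1)+\sum_{j=1}^n(n-j+3)=\frac{n^2+11n+4}{2}.\qquad ∎$$

## 3. The lower bound

Our main result says that, for well-conditioned functions, no choice of points does asymptotically better than the procedure of §2.

THEOREM 3.1 *Let $n\ge2$, $f\in\mathcal F(\mu,M)$ and $\kappa=M/\mu$. Then, for every $x_0\in\mathbb R^n$ and every $\epsilon>0$,*

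$$N(f,x_0,\epsilon)\ge\frac{n^2}{2}(1-36\alpha),\qquad\text{where}\quad\alpha=\Big(\frac{\sqrt\kappa\,\ln n}{n}\Big)^{1/3}.$$

The proof rests on three lemmas. The first shows that a certificate must restrict the possible subgradients at its points. The second deduces that the restrictions are tight at many well-separated points. The third shows that each such point costs about one function value for each direction in which the restriction is tight.

LEMMA 3.1 *Let $X=\{x_1,\dots,x_N\}$ certify $v$, and let $p_1,\dots,p_N$ satisfy*

$$f(x_j)\ge f(x_i)+\langle p_i,x_j-x_i\rangle\quad\text{for all } i,j. \tag{3.1}$$

*Then, for every $u\in\mathbb R^n$, there is an $i$ with $\langle p_i-v,u\rangle\ge0$. Moreover, the affine hull of $X$ is $\mathbb R^n$.*

PROOF. The standard interpolant $h_0(x)=\max_i\{f(x_i)+\langle p_i,x-x_i\rangle\}$ equals $f$ on $X$. If $\langle p_i-v,u\rangle<0$ for all $i$, then, for some large $t$,

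$$h_0(x_0+tu)<h_0(x_0)+t\langle v,u\rangle-\epsilon .$$

The function $h(x)=\max\{h_0(x),\|x\|-R\}$ belongs to $\mathcal C$. For large $R$ it coincides with $h_0$ on $X\cup\{x_0,x_0+tu\}$. Thus $X$ does not certify $v$, a contradiction.

If some $u\ne0$ were orthogonal to all the differences $x_j-x_i$, then the vectors $p_i-tu$ would also satisfy (3.1). For large $t$ this contradicts the first assertion. ∎

We now fix the notation for the rest of the section. We may assume that $\alpha<1/36$, so that $\ell=\ln n>1$ and $1/n\le\alpha^3$. After dividing $f$ and $\epsilon$ by $\mu$, we may also assume that $\mu=1$ and $M=\kappa$. Let $X=\{x_1,\dots,x_N\}$ consist of distinct points and certify $v$. Only the case $N\le n^2$ needs consideration. Put

$$y_i=\frac{\nabla f(x_i)-v}{\sqrt\kappa},\qquad d(i,j)=\max\{\|x_i-x_j\|,\|y_i-y_j\|\}.$$

Then $d$ is a metric on $\{1,\dots,N\}$. The gap $f(x_j)-f(x_i)-\langle\nabla f(x_i),x_j-x_i\rangle$ is at least $\|x_j-x_i\|^2/2$ by strong convexity. It is also at least $\|\nabla f(x_j)-\nabla f(x_i)\|^2/(2\kappa)$, as for every convex function on $\mathbb R^n$ with $\kappa$–Lipschitz gradient [9, Theorem 2.1.5]. Hence

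$$f(x_j)-f(x_i)-\langle\nabla f(x_i),x_j-x_i\rangle\ge d(i,j)^2/2. \tag{3.2}$$

Define

$$C_i=\{w\mid |\langle w,x_j-x_i\rangle|\le d(i,j)^2\text{ for all } j\},\qquad s_i(u)=\max_{w\in C_i}\langle w,u\rangle .$$

Since $X$ affinely spans $\mathbb R^n$, each $s_i$ is a norm. Given $u$, let $w_i\in C_i$ attain $s_i(u)$. By (3.2), the vectors $p_i=\nabla f(x_i)-w_i/2$ satisfy (3.1). Lemma 3.1 therefore yields:

$$\text{for every } u\in\mathbb R^n \text{ there is an } i \text{ with }\ s_i(u)\le2\sqrt\kappa\,\langle y_i,u\rangle. \tag{3.3}$$

For a nonzero positive semidefinite matrix $S$, let $u_S$ be a centred Gaussian vector with covariance $S$. The distribution function of $s_i(u_S)$ vanishes at $0$ and is continuous and strictly increasing on $[0,\infty)$. There is thus a unique $q_i(S)>0$ such that

$$\Pr\{s_i(u_S)\le q_i(S)\}=\frac1{4n^2}.$$

By this uniqueness, $q_i$ is continuous in $S\neq0$. Clearly $q_i(cS)=\sqrt c\,q_i(S)$ for $c>0$. Anderson's inequality [1] states that the probability of a symmetric convex set under a centred Gaussian law does not increase when the covariance increases. Consequently,

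$$S'\preceq S\quad\Longrightarrow\quad q_i(S')\le q_i(S). \tag{3.4}$$

We also use the tail bound for a centred normal variable $\zeta$ of variance at most $\sigma^2$:

$$\Pr\{|\zeta|>4\sigma\sqrt\ell\}\le2n^{-8}. \tag{3.5}$$

Finally, put $\eta=1/(32\sqrt{\kappa\ell})$. A set $Z$ of indices is called *separated with radii* $r_i>0$ if $d(i,j)>2(r_i+r_j)$ for all distinct $i,j\in Z$.

LEMMA 3.2 *Let $k\ge1$ be an integer and let $Y$ be a subspace of dimension $m\ge2k$. There exist a $k$–dimensional subspace $V\subset Y$ and a set of more than $m-2k$ indices which is separated with radii $\eta\sqrt{k/n}\,q_i(P_V)$.*

PROOF. Consider the nonempty compact convex set

$$\mathcal S=\{S\mid 0\preceq S\preceq P_Y,\ \operatorname{tr}S\ge2k\},$$

and put $\rho_i(S)=\eta q_i(S)$. We claim that, for some $S\in\mathcal S$, a set of more than $m-2k$ indices is separated with radii $\rho_i(S)$.

Suppose not. For $S\in\mathcal S$, let

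$$\Phi(S)=\{S'\in\mathcal S\mid\langle S'y_i,y_i\rangle\le16\rho_i(S)^2\text{ for all } i\}.$$

The map $\Phi$ has convex values and a closed graph. To see that $\Phi(S)\ne\emptyset$, we use the selection from Vitali's covering lemma. Go through the indices in order of nondecreasing $\rho_i(S)$, and keep an index whenever the set of kept indices remains separated. The resulting set $Z$ has at most $m-2k$ elements. Every $i$ satisfies $d(i,z)\le4\rho_i(S)$ for some $z\in Z$. Let $S'$ be the projector onto $Y\cap\{y_z\mid z\in Z\}^\perp$. Then $S'\in\mathcal S$, and

$$\langle S'y_i,y_i\rangle=\|S'(y_i-y_z)\|^2\le16\rho_i(S)^2 .$$

Thus $S'\in\Phi(S)$.

By Kakutani's theorem [4], a map of a nonempty compact convex subset of a Euclidean space into itself, with nonempty convex values and a closed graph, has a fixed point. Take $S\in\Phi(S)$. By (3.5) and the definition of $q_i$, with probability at least $1-2n^{-6}-1/4>0$ we have

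$$2\sqrt\kappa\,|\langle y_i,u_S\rangle|\le32\sqrt{\kappa\ell}\,\rho_i(S)=q_i(S)<s_i(u_S)\quad\text{for all } i .$$

This contradicts (3.3) and proves the claim.

Now take $S$ as in the claim, with eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_n$. From $2k\le\operatorname{tr}S\le k+n\lambda_k$ we get $\lambda_k\ge k/n$. The span $V$ of the first $k$ eigenvectors lies in $Y$, and $S\succeq(k/n)P_V$. By (3.4), $\rho_i(S)\ge\eta\sqrt{k/n}\,q_i(P_V)$. A separated set remains separated when the radii are decreased. ∎

LEMMA 3.3 *Let $V_1,\dots,V_b$ be mutually orthogonal $k$–dimensional subspaces. For $a=1,\dots,b$, let $Z_a$ be a nonempty set of indices separated with radii $r_{a,z}$. Put $K=\sum_a|Z_a|$, and let $\omega\ge66\ell$. If $N\le(k-b-\omega)K$, then there exist $c\in\{1,\dots,b\}$ and $i\in Z_c$ such that*

$$q_i(P_{V_c})>\frac{\omega\,r_{c,i}}{12\sqrt{b\ell}} .$$

PROOF. Separation implies that

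$$\text{for each index } j \text{ and each } a, \text{ at most one } z\in Z_a \text{ satisfies } d(j,z)\le2r_{a,z}. \tag{3.6}$$

Define $\chi_{a,z}(j)=\max\{0,r_{a,z}-d(j,z)\}$. These functions are 1–Lipschitz with respect to $d$.

Let $E$ be the Euclidean space of arrays $\xi=(\xi_{a,z})$, where $z\in Z_a$ and $\xi_{a,z}\in V_a$. Its dimension is $kK$. Let $E_0\subset E$ be the subspace given by the equations

$$\sum_{a,z}\chi_{a,z}(j)\langle\xi_{a,z},x_j-x_z\rangle=0\qquad(j=1,\dots,N), \tag{3.7}$$

$$\langle\xi_{a,z},x_i-x_z\rangle=0\qquad\big(i\in Z_1\cup\dots\cup Z_b,\ \ d(i,z)\le2r_{a,z}\big). \tag{3.8}$$

By (3.6), there are at most $bK$ equations (3.8). Hence $\dim E_0\ge kK-N-bK\ge\omega K$.

The projector $\Pi$ onto $E_0$ has $K$ diagonal blocks, and their traces add up to $\dim E_0$. Choose a pair $(c,i)$ whose block $Q:V_c\to V_c$ satisfies $\operatorname{tr}Q\ge\omega$. The eigenvalues of $Q$ lie in $[0,1]$.

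For $\xi\in E_0$, put $w(\xi)=\sum_{a,z}\chi_{a,z}(i)\,\xi_{a,z}$. We shall show that

$$|\langle w(\xi),x_j-x_i\rangle|\le\sqrt{2b}\,\|\xi\|\,d(i,j)^2\quad\text{for all } j. \tag{3.9}$$

By (3.7), the inner product on the left is the sum of the terms

$$t_{a,z}=\chi_{a,z}(i)\langle\xi_{a,z},x_j-x_i\rangle-\chi_{a,z}(j)\langle\xi_{a,z},x_j-x_z\rangle .$$

By (3.6), at most $2b$ of them are nonzero. If $d(i,z)\le2r_{a,z}$, then (3.8) gives

$$t_{a,z}=(\chi_{a,z}(i)-\chi_{a,z}(j))\langle\xi_{a,z},x_j-x_i\rangle .$$

If $d(i,z)>2r_{a,z}$ and $t_{a,z}\ne0$, then $\chi_{a,z}(i)=0$ and $d(j,z)<r_{a,z}<d(i,j)$. In both cases $|t_{a,z}|\le\|\xi_{a,z}\|\,d(i,j)^2$. The Cauchy–Schwarz inequality now gives (3.9).

Let $u$ be a standard Gaussian vector in $V_c$. Form the array with $u$ in position $(c,i)$ and zeros elsewhere, and let $\xi$ be its image under $\Pi$. Then $\|\xi\|\le\|u\|$ and $\xi_{c,i}=Qu$. By (3.9), $\langle w(\xi),x_j-x_i\rangle$ is a linear function of $u$ of norm at most $\sqrt{2b}\,d(i,j)^2$. Hence (3.5) shows that

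$$\frac{w(\xi)}{4\sqrt{2b\ell}}\in C_i \tag{3.10}$$

with probability at least $1-2n^{-6}$. The orthogonality of the spaces $V_a$, together with (3.6), gives

$$\langle w(\xi),u\rangle=r_{c,i}\langle Qu,u\rangle. \tag{3.11}$$

Apply Markov's inequality to $e^{-\langle Qu,u\rangle/2}$. Since $1+\lambda\ge2^\lambda$ on $[0,1]$, we obtain

$$\Pr\{\langle Qu,u\rangle\le\omega/2\}\le e^{\omega/4}\det(I+Q)^{-1/2}\le e^{\omega/4}2^{-\omega/2}\le e^{-\omega/11}\le n^{-6}.$$

Combining this with (3.10) and (3.11), we find that

$$\Pr\Big\{s_i(u)\le\frac{\omega\,r_{c,i}}{8\sqrt{2b\ell}}\Big\}\le3n^{-6}<\frac1{4n^2}.$$

As $8\sqrt2<12$, the lemma follows. ∎

PROOF OF THEOREM 3.1. Put

$$k=\lceil6\alpha n\rceil,\qquad b=\lfloor n/k\rfloor-1,\qquad\omega=384\sqrt\kappa\,\ell\,n/k .$$

Then $2k\le n$, $1\le b\le n/k$ and $\omega\ge66\ell$.

For $a=1,\dots,b$ in turn, apply Lemma 3.2 to $Y=(V_1+\dots+V_{a-1})^\perp$, which has dimension $n-(a-1)k\ge2k$. We obtain mutually orthogonal $k$–dimensional spaces $V_a$ and sets $Z_a$ with $|Z_a|>n-(a+1)k$. Each $Z_a$ is separated with radii

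$$r_{a,z}=\eta\sqrt{k/n}\;q_z(P_{V_a}).$$

Since $(b+1)k\le n<(b+2)k$, the number $K=\sum_a|Z_a|$ satisfies

$$kK>\sum_{a=1}^bk\big(n-(a+1)k\big)\ge\int_{2k}^n(n-t)\,dt=\frac{(n-2k)^2}{2}. \tag{3.12}$$

If $N\le(k-b-\omega)K$, Lemma 3.3 gives a pair $(c,i)$ for which

$$q_i(P_{V_c})>\frac{\omega\eta\sqrt{k/n}}{12\sqrt{b\ell}}\,q_i(P_{V_c})\ge\frac{\omega k}{384\sqrt\kappa\,\ell\,n}\,q_i(P_{V_c})=q_i(P_{V_c}),$$

which is impossible. Therefore $N>(k-b-\omega)K$. Moreover,

$$\frac{b+\omega}{k}\le\frac{385\,\alpha^3n^2}{k^2}<11\alpha,\qquad\frac{4k}{n}\le24\alpha+\frac4n\le25\alpha .$$

Together with (3.12), these inequalities give

$$N>(1-11\alpha)(1-25\alpha)\frac{n^2}{2}\ge(1-36\alpha)\frac{n^2}{2}.\qquad ∎$$

## 4. Two examples

The first example shows that the range of $\kappa$ in which Theorem 3.1 gives a quadratic bound cannot be enlarged by more than a factor of order $\ln^2n$.

PROPOSITION 4.1 *Let $n\ge2$, $\kappa=25n^2$ and*

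$$f(x)=\frac12\|x\|^2+\frac{\kappa-1}{2}\sum_{j=1}^n\big(\max\{0,|\langle x,e_j\rangle|-1\}\big)^2 .$$

*Then $f\in\mathcal F(1,\kappa)$, and $N(f,x_0,\epsilon)\le9n+4$ for every $x_0$ and every $\epsilon>0$.*

PROOF. The function is a sum of continuously differentiable, piecewise quadratic functions of one coordinate each, with second derivatives $1$ and $\kappa$. This proves the first assertion.

Put $e=e_1+\dots+e_n$, $t=1/(5n)$ and $z_i=e+te_i$. Consider the points

$$e,\qquad z_i,\qquad e+2te_i,\qquad e-e_i,\qquad z_i+(e-e_i)/\kappa\qquad(i=1,\dots,n)$$

and their negatives, $8n+2$ points in all. Let $h$ be convex and equal to $f$ at these points, and let $p\in\partial h(z_i)$ have coordinates $p^1,\dots,p^n$. Since $\kappa t^2=1$, comparing the value at $z_i$ with the values at $e$, $e+2te_i$, $e-e_j$ and $z_i+(e-e_i)/\kappa$ gives

$$t+\tfrac12\le tp^i\le t+\tfrac32,\qquad p^j+tp^i\ge1+t\quad(j\ne i),\qquad\sum_{j\ne i}p^j\le\tfrac32(n-1).$$

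For $j\ne i$ it follows that $p^j\ge-1/2$, and so $|p^j|\le p^j+1$. Hence

$$p^i\ge1+\tfrac52n,\qquad\sum_{j\ne i}|p^j|\le\tfrac52(n-1),\qquad\|p\|\le10n .$$

Thus $\langle p,u\rangle\ge\|u\|_\infty$ whenever the $i$th coordinate of $u$ equals $\|u\|_\infty$. As $f$ is even, subgradients at $-z_i$ serve in the same way when that coordinate equals $-\|u\|_\infty$. There is therefore a constant $R>0$, independent of $h$, such that

$$h(x_0+u)-f(x_0)\ge\|u\|/\sqrt n-R\quad\text{for all } u. \tag{4.1}$$

Let $\theta=\min\{1,\epsilon/R\}$. Apply Lemma 2.1 at $x_0$ with $W=\mathbb R^n$ and $\tau=\theta/\sqrt n$. If $h$ also agrees with $f$ at these $n+2$ points, then $h(x_0)=f(x_0)$ and

$$h(x_0+u)-f(x_0)\ge\langle a,u\rangle-\tau\|u\|\quad\text{for all } u. \tag{4.2}$$

Adding (4.1) and (4.2) with weights $\theta$ and $1-\theta$, we obtain $(1-\theta)a\in\partial_\epsilon h(x_0)$. ∎

The bound in Theorem 3.1 is positive only for large $n$. For quadratic functions, the familiar dimension count for quadratic interpolation (see e.g. [10]) leads to a simpler argument, valid in all dimensions.

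PROPOSITION 4.2 *If $f$ is a strictly convex quadratic function, then $N(f,x_0,\epsilon)\ge(n^2+n+2)/2$ for every $x_0$ and every $\epsilon>0$.*

PROOF. Let $X$ certify $v$, and let $\mathcal Q$ be the space of polynomials of degree at most two which vanish on $X$. Since $\dim\mathcal Q\ge(n+1)(n+2)/2-|X|$, it suffices to prove that $\dim\mathcal Q\le n$.

The set $D=\{g\in\mathcal Q\mid f+g\text{ is convex}\}$ is closed and convex, and $0$ is an interior point of it. By Lemma 3.1, $\mathcal Q$ contains no nonzero affine function, so $D$ contains no line. Let $D'\supset D$ be the polyhedron of those $g\in\mathcal Q$ for which $f+g$ is convex along every line joining two points of $X$.

Suppose that $D'\ne D$. A segment from $0$ to a point of $D'\setminus D$ meets the boundary of $D$ at some $g$. Then $f+g$ is strictly convex along all the lines just mentioned, while its Hessian has a null vector $u\ne0$. The function $\langle\nabla(f+g)-v,u\rangle$ is constant, and we choose the sign of $u$ to make it nonpositive. For small $t>0$, the vectors $p_i=\nabla(f+g)(x_i)-tu$ satisfy (3.1) and $\langle p_i-v,u\rangle<0$. This contradicts Lemma 3.1.

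Thus $D$ is a polyhedron containing no line, so it has at least $\dim\mathcal Q$ facets. The nonzero polynomial $g\mapsto\det\nabla^2(f+g)$ has degree at most $n$ and vanishes on every facet. There are therefore at most $n$ facets. ∎

## 5. Remarks on the scope of the results

1) The relation $0\in\partial_\epsilon f(x_0)$ means that $f(x_0)\le\min f+\epsilon$. Theorem 3.1 therefore applies to stopping rules. Consider a deterministic method which uses only function values and, whenever it stops on a function in $\mathcal C$, returns an ϵ–minimizer over $\mathbb R^n$. On every $f\in\mathcal F(\mu,M)$ it makes at least $(1-36\alpha)n^2/2$ evaluations before stopping, even if it starts at the minimum point.

2) In [3], a Lipschitz constant on $B(x_0,1)$ is part of the input. Suppose that such a constant is supplied and is at least the number $L$ in (2.2). The lower bounds then decrease by at most $2n+1$, because this Lipschitz bound follows from the $2n+1$ values used in (2.2).

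3) The lower bounds require the answer to be valid throughout $\mathcal C$; they do not cover algorithms which take strong convexity on trust. The procedure of §2 can be made valid in this sense. It relies on $\mu$ and $M$ only through $L>0$, (2.1) and $\sigma_j\ge\sigma$. These inequalities can be tested on the computed values, and the procedure can decline to answer if one of them fails.

4) We make no claim about randomized algorithms. We also leave open the least possible size of a certificate when $\kappa$ lies between a constant multiple of $n^2/\ln^2n$ and $25n^2$.
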